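# Oracle-Efficient Pessimism Beyond Bandits: Offline Reinforcement Learning by Regression under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning with an arbitrary, possibly nonconvex, Bellman-complete class $F$ of value functions. Pessimism lets a learner compete with every policy that the data covers, but its known implementations at this level of generality solve nonconvex min-max problems. We show that least-squares regression over $F$ is enough. With horizon $H$, $A$ actions and $N$ samples, our algorithm makes polynomially many regression calls and comes within $\tilde O\big(HC\sqrt{A\ln|F|/N}\big)$ of every policy with concentrability $C$. The dependence on $N$ and $\ln|F|$ is optimal up to logarithms. The algorithm needs no low-rank structure, no class of policies or density ratios, and no knowledge of the logging policy or of $C$.

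## 1 INTRODUCTION

In offline reinforcement learning (RL), a policy is learned from logged data alone. The log usually says little about most policies, and a learner that trusts its estimates may select one of those. *Pessimism* prevents this by maximizing a lower confidence bound. The difficulty is to compute it. Wang, Krishnamurthy and Slivkins (2024) showed that in contextual bandits, pessimism reduces to supervised learning. We seek such a reduction for multi-step RL.

We work under the standard completeness assumption of pessimistic actor-critic methods: $F$ is approximately closed under the Bellman operators of the softmax policies it generates. Those methods call a min-max oracle, and their guarantees for a general finite class decay as $N^{-1/4}$. Our algorithm calls only a regression oracle and attains $N^{-1/2}$ (Theorem 5). To our knowledge, no reduction to regression was known under these assumptions at any rate.

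Passing from $F$ to mixtures over $F$ makes the problem convex, but at a statistical cost. Least squares over a convex hull can converge as slowly as $N^{-1/4}$, and weights and policies built from mixtures can overfit the sample. We avoid this cost in three steps.

1. We estimate the Bellman backup of every mixture at rate $N^{-1/2}$, using one fixed sample. The backup is split into increments whose size shrinks as their complexity grows.
2. We compute importance weights that certify a high value. They come from a game of about $\sqrt N$ rounds, each using a small fresh batch. A Gaussian regularizer keeps the value-function player from overfitting its batch.
3. We turn the weights into one softmax policy, in logarithmically many stages.

Proofs are given in Appendix A.

### 1.1 Related work

For contextual bandits with a known logging policy, the guarantee of Wang et al. (2024) was sharpened by Gabbianelli et al. (2024) and Ryu et al. (2025). These methods use inverse propensities, whose variance in RL can be exponential in the horizon.

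**Pessimism with general function classes** is surveyed by Jiang and Xie (2025). The closest work is that of Xie et al. (2021), Cheng et al. (2022) and Nguyen-Tang and Arora (2023), which needs min-max oracles (see Section 2). Other algorithms require linear structure (Jin et al., 2021; Zanette et al., 2021; Golowich and Moitra, 2024), a low-rank model class (Uehara et al., 2022), or a class containing a density ratio (Zhan et al., 2022). Di et al. (2024) combine regression with pointwise bonuses, under stronger closure and coverage conditions. Liu et al. (2026) show that $Q^\star$-realizability and completeness under the optimality operator do not suffice, even statistically.

**Techniques.** Our Lagrangian is standard (e.g., Jiang and Huang, 2020). Step 1 combines Maurey's sampling argument (Pisier, 1981) with multilevel telescoping (Giles, 2008). Step 2 uses optimistic game dynamics (Rakhlin and Sridharan, 2013; Wang and Abernethy, 2018) and views a perturbation as a regularizer (Abernethy et al., 2014). Online learning with only an optimization oracle is hard in general (Hazan and Koren, 2016), but possible with stochastic inputs (Block et al., 2022; Buzaglo and Hazan, 2026). Our Gaussian perturbation on sampled inputs follows Block et al. Step 3 is a form of recursive regularization (Allen-Zhu, 2018).

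## 2 PRELIMINARIES

**Offline RL.** Consider a Markov decision process (MDP) with horizon $H$, an arbitrary state space and $A\ge2$ actions. Each reward, and the total reward of an episode, lies in $[0,1]$. Write $z=(s,a)$. A randomized Markov policy $\pi$ has value $J(\pi)$, action values $Q_h^\pi$ and state-action distribution $d_h^\pi$ at step $h$. With $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, the Bellman operators are
$$\mathcal T_h^\pi f(z)=\mathbb E[r+f(s',\pi)\mid z],\qquad \mathcal T_hf(z)=\mathbb E[r+\max_a f(s',a)\mid z].$$

The data are $N$ i.i.d. *records*. A record $u$ holds an initial state $s_0'$ and a transition $(z_h,r_h,s_h')$ for each $h\in[H]$. Here $z_h$ has an unknown law $\mu_h$, and $(r_h,s_h')$ given $z_h$ follows the MDP. The parts of a record may be dependent, so logged trajectories and independent transitions are both allowed.

We are given finite classes $F_1,\dots,F_H$ of $[0,1]$-valued functions of $z$. Put $F_{H+1}=\{0\}$ and $|F|=\max_h|F_h|$. A *critic* is a distribution $p\in\Delta(F_h)$, and we also write $p$ for its mean function. A *softmax policy* has $\pi_h(a|s)\propto\exp(\beta_hp_h(s,a))$ for some critics $p_h$ and numbers $\beta_h\ge0$.

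**Assumption 1.** For a known $\zeta\ge0$, every softmax policy $\pi$, every $h\in[H]$ and every $f\in F_{h+1}$, both $Q_h^\pi$ and $\mathcal T_h^\pi f$ are within $\zeta$ of $F_h$ in the supremum norm.

The condition on $\mathcal T_h^\pi f$ extends to the greedy policy of any critic, with ties broken uniformly: let $\beta_{h+1}\to\infty$ and use that $F_h$ is finite.

Assumption 1 is much weaker than closure under backups of all bounded functions. For example, let the first action determine the law of a state $x$, which then stays fixed and earns a terminal reward from an arbitrary finite class. That class can serve as $F_2,\dots,F_H$. Closure would instead force $F_2$ to approximate every function of $x$ when $H\ge3$.

We access $F_h$ through a *regression oracle*. Given pairs $(z_j,y_j)$ with real labels, it returns an $f\in F_h$ minimizing $\sum_j(f(z_j)-y_j)^2$ up to additive error $1$. An algorithm is *oracle-efficient* if it runs in time $\mathrm{poly}(N,H,A,\ln(1/\delta))$, where $\delta\le1/2$ is the failure probability. Oracle calls, evaluations of returned functions, real arithmetic and random draws have unit cost.

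**Naive solution: fitted Q-iteration.** This method makes one regression per step. Its guarantee requires $d_h^\pi\le C\mu_h$ for all policies (Chen and Jiang, 2019).

**Known fix: pessimism.** A pessimistic guarantee depends only on how well the comparator is covered. We measure this by the *uncovered mass*
$$U_C(\pi)=\sum_{h=1}^H\big\|(d_h^\pi-C\mu_h)_+\big\|_1 .$$
Single-policy concentrability with constant $C$ means $U_C(\pi)=0$.

**Prior implementations.** Xie et al. (2021) obtain rate $N^{-1/2}$ by a max-min search over a finite policy class and a version space. Their actor-critic variant avoids the search over policies. In each round it solves
$$\min_{f_1,\dots,f_H}\ \max_{g_1,\dots,g_H}\ \widehat{\mathbb E}\Big[\lambda f_1(s_0',\pi)+\sum_h(f_h(z_h)-y_h)^2-\sum_h(g_h(z_h)-y_h)^2\Big]$$
over $f_h,g_h\in F_h$, where $y_h=r_h+f_{h+1}(s_h',\pi)$. Nguyen-Tang and Arora (2023) bound its error after $T$ rounds by $\sqrt{\ln(|F||\Pi_T|)/N}+1/\sqrt T$, up to horizon and coverage factors. Here $\Pi_T$ is the set of reachable softmax policies. For a general class, $\ln|\Pi_T|$ is of order $T\ln|F|$, which gives $N^{-1/4}$.

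**Notation.** We split the data into $\Theta(\Lambda)$ folds of size $n$, and put
$$\Lambda=\ln(AHN/\delta),\qquad k=\ln|F|+\Lambda,\qquad \epsilon=\sqrt{\Lambda^3k/n}.$$
We assume $\epsilon\le1$ and $\Lambda\zeta\le1$, since otherwise Theorem 5 is trivial. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. "W.h.p." means with probability at least $1-e^{-c\Lambda}$, where $c$ can be any absolute constant at the cost of the hidden constants. We write $\|\cdot\|_{\mu_h}$ for the $L^2(\mu_h)$ norm.

## 3 CERTIFIED WEIGHTS

Fix $1\le C\le2N$. *Weights* are functions $w=(w_1,\dots,w_H)$ of $z$ with values in $[0,C]$.

**Definition.** For critics $p=(p_1,\dots,p_H)$, let
$$\mathcal L(p,w)=\mathbb E\max_a p_1(s_0',a)+\sum_{h=1}^H\mathbb E_{\mu_h}\big[w_h\,(\mathcal T_hp_{h+1}-p_h)\big].$$
The *certified value* of $w$ is $\Psi(w)=\min_p\mathcal L(p,w)$.

This minimization separates across steps. Put $w_0\equiv1$ and $r_0=0$. For $p\in\Delta(F_h)$, define
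$$\ell_h^w(p;u)=w_{h-1}(z_{h-1})\big(r_{h-1}+\max_a p(s_{h-1}',a)\big)-w_h(z_h)\,p(z_h)$$
and $\ell_h^w(p)=\mathbb E_u\,\ell_h^w(p;u)$. Then
$$\mathcal L(p,w)=\sum_{h=1}^H\ell_h^w(p_h)+\mathbb E[w_H(z_H)r_H].\tag{3.1}$$
The loss $\ell_h^w(p;u)$ is a convex function of the vector
$$p[u]=\big(p(s_{h-1}',\cdot),\,p(z_h)\big)\in[0,1]^{A+1}.$$
It is bounded by $2C$. It is $2C$-Lipschitz in $|\cdot|_\infty$ and $\sqrt2C$-Lipschitz in $|\cdot|_2$.

### 3.1 Weights implement pessimism

Every covered policy has weights that certify its value. Conversely, any certified value is nearly attained by a policy that we can compute.

**Lemma 1.** (a) For a policy $\pi$, let $w_h^\pi$ be the density of $\min(d_h^\pi,C\mu_h)$ with respect to $\mu_h$. Then $\Psi(w^\pi)\ge J(\pi)-2U_C(\pi)$.

(b) Given efficiently evaluable weights $w$ and $O(\Lambda)$ fresh folds, one can oracle-efficiently find a softmax policy $\hat\pi$ such that w.h.p.
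$$J(\hat\pi)\ge\Psi(w)-O\big(HC(\Lambda\epsilon+\zeta)\big).$$

### 3.2 Oracle-efficient implementation

It remains to maximize $\Psi$. We use three folds: a regression fold, a pool $P$, and a fold cut into batches. Critics are represented by *samplers*, that is, oracle-efficient routines that draw $f\sim p$.

**Backups.** The first ingredient allows the regression fold to be reused for adaptively chosen critics.

**Proposition 2.** There is a randomized oracle-efficient routine $\mathrm{Backup}_h$ that maps a sampler for $p\in\Delta(F_{h+1})$ to a $[0,2]$-valued function. W.h.p. over the regression fold, for all $p$ simultaneously,
$$\mathbb E\,\|\mathrm{Backup}_h(p)-\mathcal T_hp\|_{\mu_h}^2\lesssim(\epsilon+\Lambda\zeta)^2,$$
where the expectation is over the routine's own randomness.

**The critic.** We use $T=\lfloor\sqrt{n/k}\rfloor$ batches of size $b=\lfloor n/T\rfloor$, and set $\eta=A^{-1/2}$. Fix $h$. With independent standard Gaussian vectors $\gamma_u\in\mathbb R^{A+1}$, define
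$$\|p\|_P^2=\frac1n\sum_{u\in P}|p[u]|_2^2,\qquad \Gamma(f)=\frac{C}{\sqrt{kn}}\sum_{u\in P}\langle\gamma_u,f[u]\rangle .$$
Let $R(p)$ be the infimum of $\mathbb E\,\Gamma(\mathbf f)$ over all couplings of the Gaussians with a random function $\mathbf f\sim p$.

Suppose weights $w_t$ are chosen before batch $t$ is opened. Let $\ell_t=\ell_h^{w_t}$, and let $\hat\ell_t$ be its empirical version on batch $t$. For $t=0,\dots,T$, the critic $p_t$ approximately minimizes
$$\Theta_t(p)=R(p)+8\eta\|p\|_P^2+\sum_{\tau=1}^t\hat\ell_\tau(p).\tag{3.2}$$
Write $D(p,q)=\mathbb E_u|p[u]-q[u]|_\infty^2$.

**Proposition 3.** Samplers for $p_0,\dots,p_T$ can be built oracle-efficiently so that, for a random variable $Y\ge0$ with $\mathbb EY\lesssim C\sqrt A\,\epsilon$,
$$\frac1T\sum_{t=1}^T\big[\ell_t(p_t)+4\eta D(p_t,p_{t-1})\big]\le\min_p\frac1T\sum_{t=1}^T\ell_t(p)+Y.$$

The losses here are population losses, although $p_t$ is fitted to batch $t$. A single batch estimates its loss only to accuracy about $n^{-1/4}$, so this bound does not follow from uniform convergence.

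**Algorithm 1** (parameter $C$). For $t=0,\dots,T$, carry out each of the following steps for all $h\in[H]$.

1. If $t\ge1$, let $w_{t,h}$ be the function $\eta\big(g_{t-1,h}+\sum_{\tau=1}^{t-1}g_{\tau,h}\big)$, clipped pointwise to $[0,C]$.
2. Compute $p_{t,h}$ from (3.2).
3. Let $g_{t,h}$ be $\mathrm{Backup}_h(p_{t,h+1})$ minus the average of $n$ draws from $p_{t,h}$.

Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

### 3.3 Performance guarantees

**Lemma 4.** Algorithm 1 is oracle-efficient. There is a random variable $Y\ge0$ with $\mathbb EY\lesssim HC(\sqrt A\,\epsilon+\Lambda\zeta)$ such that $\Psi(\bar w)\ge J(\pi)-2U_C(\pi)-Y$ for all $\pi$.

The full method runs Algorithm 1 several times for each $C$ on a grid. It selects the weights with the best penalized certified value and applies Lemma 1(b).

**Theorem 5.** Under Assumption 1, an oracle-efficient algorithm returns a softmax policy $\hat\pi$ with the following property. With probability at least $1-\delta$, for all policies $\pi$ and all $C\ge1$,
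$$J(\pi)-J(\hat\pi)\le2U_C(\pi)+O\left(HC\Big(\Lambda^3\sqrt{\frac{A(\ln|F|+\Lambda)}{N}}+\Lambda\zeta\Big)\right).$$

**Remark (optimality).** For contextual bandits with $S$ states, two actions and concentrability $2$, the minimax error is $\Omega(\min\{1,\sqrt{S/N}\})$ (Rashidinejad et al., 2021, Theorem 5). A grid of reward tables satisfies Assumption 1 with $\zeta=1/N$ and $\ln|F|\lesssim S\ln N$. So the dependence on $N$ and $\ln|F|$ can be improved only by logarithmic factors.

**Remark (representation learning).** Consider a rank-$d$ MDP with rewards in $[0,1/H]$, whose unknown features lie in a finite class $\Phi$ of maps into the unit ball. As usual, let backups of $[0,1]$-valued functions have coefficient vectors of norm at most $2\sqrt d$. Take $F_h$ to consist of the functions $\langle\phi,\theta\rangle$ clipped to $[0,(H-h+1)/H]$, with $\phi\in\Phi$ and $\theta$ in a $1/N$-net. Then $\zeta=1/N$. Theorem 5 gives a model-free algorithm with error $\tilde O\big(HC\sqrt{A(d+\ln|\Phi|)/N}\big)$ against every policy with concentrability $C$.

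## 4 DISCUSSION

Under standard policy completeness, pessimism in offline RL needs no computational primitive beyond least-squares regression. The reduction keeps the optimal rate in the sample size and class size, and it does not pay for the complexity of the policies it searches over.

**Limitations.** Our bound scales as $C\sqrt A$. Min-max methods scale as $\sqrt C$, depend only logarithmically on $A$, and allow weaker coverage measures that depend on $F$. We do not know whether regression can match them in these respects. Our oracle must handle arbitrary labels, including those from misspecified problems. The number of calls is a large polynomial, and we have run no experiments.

## APPENDIX

## A Theoretical analysis

We use three standard facts.

**Fact A.1** (Sudakov–Fernique; see Chatterjee, 2005). Let $X,X'$ be centered Gaussian vectors with $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$. Then $\mathbb E\max_i(o_i+X_i)\le\mathbb E\max_i(o_i+X_i')$ for any real offsets $o_i$. By taking limits, this also holds for continuous processes and offsets on a compact set.

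**Fact A.2** (Chernoff). Consider at most $|F|^2$ functions with values in $[0,B]$, and $n'$ i.i.d. samples. W.h.p., for each function, its empirical mean and its expectation are each at most twice the other plus $O(Bk/n')$.

**Fact A.3** (square loss). Let $\mathcal Y$ be a finite set of functions of a step-$h$ transition, and $\mathcal V$ a finite set of functions of $z$, all bounded by $B$. Let $\bar y=\mathbb E[y\mid z]$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm on a fold. W.h.p., for all $y\in\mathcal Y$ and $v\in\mathcal V$,
$$\Big|\|v-y\|_n^2-\|\bar y-y\|_n^2-\|v-\bar y\|_{\mu_h}^2\Big|\le\tfrac12\|v-\bar y\|_{\mu_h}^2+O\Big(\frac{B^2(\ln(|\mathcal Y||\mathcal V|)+\Lambda)}n\Big).$$
This is Bernstein's inequality for $(v-y)^2-(\bar y-y)^2$. That variable is bounded by $4B^2$, has mean $\|v-\bar y\|_{\mu_h}^2$, and has variance at most $16B^2$ times its mean.

### A.1 Uniform deviations

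Let $I=\lfloor\log_2(n/k)\rfloor$ and $\tau_i=12\sqrt{\Lambda/2^i}$. Given a distribution $p$ over $[-1,1]$-valued functions, draw $2^I$ independent functions from $p$. For $0\le i\le I$, let $p^{(i)}$ be the average of the first $2^i$ draws. Fix any $A+1$ points. By Hoeffding's inequality, with probability at least $1-N^{-2}$ over the draws, at those points
$$|p^{(i)}-p|\le\tau_i/3\quad(0\le i\le I),\qquad\text{and hence}\qquad|p^{(i)}-p^{(i-1)}|\le\tau_i\quad(1\le i\le I).\tag{A.1}$$
Note that $\tau_I\lesssim\sqrt{\Lambda k/n}$. We write $\mathrm{clip}_\tau$ for clipping to $[-\tau,\tau]$.

**Lemma A.4.** Let $F'$ be $F_h$ or $F_h-F_h$. Let $u_1,\dots,u_{n'}$ be i.i.d. records, with $n/2\le n'\le n$. Suppose each function $\phi_t(u,p)$ is chosen before $u_t$ is drawn, is bounded by $B$, and satisfies $|\phi_t(u,p)-\phi_t(u,q)|\le B|p[u]-q[u]|_\infty$. Then w.h.p.
$$\sup_{p\in\Delta(F')}\Big|\frac1{n'}\sum_t\big(\phi_t(u_t,p)-\mathbb E_u\phi_t(u,p)\big)\Big|\lesssim B\epsilon.$$

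*Proof.* For a tuple of draws, put $\chi_{t,0}(u)=\phi_t(u,p^{(0)})$ and, for $i\ge1$,
$$\chi_{t,i}(u)=\mathrm{clip}_{B\tau_i}\big(\phi_t(u,p^{(i)})-\phi_t(u,p^{(i-1)})\big).$$
Level $i$ depends on one of at most $|F'|^{2^i}$ tuples. By Azuma's inequality and a union bound, w.h.p. every tuple and every level satisfy
$$\Big|\frac1{n'}\sum_t\big(\chi_{t,i}(u_t)-\mathbb E_u\chi_{t,i}(u)\big)\Big|\lesssim B\tau_i\sqrt{2^ik/n}\lesssim B\sqrt{\Lambda k/n}.$$
On this event, take any $p$. Average the bound over tuples drawn from $p$, and sum over the $O(\Lambda)$ levels. By (A.1), for every $u$, the average of $\sum_i\chi_{t,i}(u)$ is within $O(B\tau_I+B\Lambda N^{-2})$ of $\phi_t(u,p)$. ∎

### A.2 Convex optimization with the oracle

The function $R$ is convex, since couplings can be mixed. It is continuous, since changing $p$ by $x$ in total variation changes $R$ by at most a multiple of $\sqrt x$ (Cauchy–Schwarz). The independent coupling and the Gaussian maximal inequality give
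$$0\ge R(p)\ge-\mathbb E\max_f\Gamma(f)\ge-2C\sqrt A.\tag{A.2}$$
For every affine function $\lambda$ on $\Delta(F_h)$, the definition of $R$ gives
$$\min_p\,[\lambda(p)+R(p)]=\mathbb E\min_f\,[\lambda(f)+\Gamma(f)].\tag{A.3}$$

**Lemma A.5.** Let $\mathcal E(p)$ be a convex function of the values of $p$ at polynomially many given points. Suppose its gradient is efficiently computable and has a polynomial Lipschitz constant. Then one can oracle-efficiently build a sampler for a $p$ with
$$\mathbb E(\mathcal E+R)(p)\le\min(\mathcal E+R)+1/(2n).$$
With $R$ omitted, one can deterministically find such a $p$ as an explicit mixture.

*Proof.* The oracle minimizes a linear function $\sum_{j\le m}c_jf(z_j)$ up to $(m+1)/(2M)$ when called with labels $-Mc_j$. We take $M$ polynomially large.

Run the conditional gradient method (see Jaggi, 2013). At iterate $p^j$, estimate the values of $p^j$ by sampling, and let $\hat\nabla$ be the gradient at the estimate. Let $q^j$ be the law of the oracle's minimizer of $\langle\hat\nabla,f\rangle+\Gamma(f)$, for a fresh $\Gamma$. Set $p^{j+1}=(1-\theta_j)p^j+\theta_jq^j$ with $\theta_j=2/(j+2)$. Each iterate can be sampled with one oracle call.

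By (A.3), $q^j$ minimizes $\langle\nabla\mathcal E(p^j),q\rangle+R(q)$ up to an error $\kappa_j$. Polynomially many samples ensure $\mathbb E\kappa_j\le1/(4n)$. By convexity and smoothness, the optimality gaps satisfy
$$\mathrm{gap}_{j+1}\le(1-\theta_j)\,\mathrm{gap}_j+\theta_j\kappa_j+\theta_j^2S$$
for a polynomially bounded $S$. Hence $\mathbb E\,\mathrm{gap}_j\le1/(4n)+O(S/j)$. Without $R$, each $q^j$ is a point mass and no sampling is needed. ∎

Our objectives contain maxima over actions. Replacing them by log-sum-exp with a polynomially large parameter changes the objective by at most $1/(4n)$. So we can minimize these objectives up to $1/n$, in expectation when $R$ is present.

### A.3 Proof of Lemma 1

Let $\mathcal L^\pi$ be $\mathcal L$ with each $\max_ap_h(s,a)$ replaced by $p_h(s,\pi)$.

**(a)** The weights are nonnegative, so $\mathcal L(p,w^\pi)\ge\mathcal L^\pi(p,w^\pi)$. By telescoping,
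$$J(\pi)=\mathbb E\,p_1(s_0',\pi)+\sum_h\mathbb E_{d_h^\pi}[\mathcal T_h^\pi p_{h+1}-p_h].$$
We obtain $\mathcal L^\pi(p,w^\pi)$ by replacing $d_h^\pi$ with $\min(d_h^\pi,C\mu_h)$. The integrands are at most $2$, so this loses at most $2U_C(\pi)$.

**(b)** Fix $h$. For a decision rule $\pi$ and $\alpha>0$, define
$$M_\alpha^\pi p(s)=\frac1\alpha\ln\mathbb E_{a\sim\pi(\cdot|s)}e^{\alpha p(s,a)}\in[0,1].$$
This is convex in $p(s,\cdot)$, $1$-Lipschitz in $|\cdot|_\infty$, and nondecreasing in $\alpha$.

Let $\alpha_j=n2^{-j}$ and $m=\lceil2\log_2n\rceil$, and let $\pi_0$ be uniform. Let $\ell^j$ be $\ell_h^w$ with the maximum replaced by $M_{\alpha_j}^{\pi_j}$. For $j=0,\dots,m-1$, use Lemma A.5 to find an explicit $q_j$ that minimizes the empirical version of $\ell^j$ on a fresh fold up to $1/n$. Then set
$$\pi_{j+1}(a|s)\propto\pi_j(a|s)\,e^{\alpha_jq_j(s,a)/2}.$$
By Lemma A.4, w.h.p. $\ell^j(q_j)\le\min\ell^j+O(C\epsilon)$. For every $p$, the definition of $\pi_{j+1}$ gives
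$$2M_{\alpha_j}^{\pi_j}\Big(\frac{p+q_j}2\Big)=M_{\alpha_{j+1}}^{\pi_j}q_j+M_{\alpha_{j+1}}^{\pi_{j+1}}p\le M_{\alpha_j}^{\pi_j}q_j+M_{\alpha_{j+1}}^{\pi_{j+1}}p.$$
Since $w_{h-1}\ge0$, it follows that
$$\ell^{j+1}(p)\ge2\ell^j\Big(\frac{p+q_j}2\Big)-\ell^j(q_j)\ge\min\ell^j-O(C\epsilon).$$
Thus $\min\ell^m\ge\min\ell^0-O(C\Lambda\epsilon)$.

At the first stage, $M_{\alpha_0}^{\pi_0}p\ge\max_ap-(\ln A)/n$. At the last, Hoeffding's lemma gives $M_{\alpha_m}^{\pi_m}p\le p(\cdot,\pi_m)+1/(8n)$. Set $\hat\pi_h=\pi_m$, which is a softmax rule. We do this for every $h$, using the same folds. Summing over $h$ with (3.1),
$$\min_p\mathcal L^{\hat\pi}(p,w)\ge\Psi(w)-O(HC\Lambda\epsilon).$$
The Bellman equations give $\mathcal L^{\hat\pi}(Q^{\hat\pi},w)=J(\hat\pi)$. Replacing each $Q_h^{\hat\pi}$ by its approximation in $F_h$ changes this by at most $2HC\zeta$. ∎

### A.4 Proof of Proposition 2

**The routine.** Draw $p^{(0)},\dots,p^{(I)}$ as in Section A.1, and let $V_i(s)=\max_ap^{(i)}(s,a)$. Define the raw labels
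$$x_0=r+V_0(s'),\qquad x_i=V_i(s')-V_{i-1}(s')\quad(i\ge1).$$
Fix a level $i$, and write $x=x_i$ and $y=\mathrm{clip}_{\tau_i}(x)$. Expanding the averages gives
$$x=\sum_jc_j\big(r+f_j(s',\pi_j)\big).$$
Each $f_j$ is one of the draws, and each $\pi_j$ is greedy for $p^{(i)}$ or $p^{(i-1)}$. There are at most $2^{i+1}$ terms. The coefficients depend only on $i$ and satisfy $\sum_j|c_j|\le2$ and $\sum_jc_j^2\le3\cdot2^{-i}$.

First, regress each label $r+f_j(s',\pi_j)$ on $F_h$, and call the result the *anchor* $\hat g_j$. Next, for $g_j\in F_h$ and $v=\sum_jc_jg_j$, consider the objective
$$\|v-y\|_n^2+2\sum_jc_j^2\|g_j-\hat g_j\|_n^2.\tag{A.4}$$
As a function of one $g_j$, this is $3c_j^2$ times a mean squared error, plus a constant. So one oracle call minimizes it over $g_j$ up to $3c_j^2/n$.

Start at the anchors, and make such updates as long as one of them lowers (A.4) by more than $n^{-2}$. The initial value is at most $16$, so there are at most $16n^2$ updates. Put $\hat v_i=\mathrm{clip}_{\tau_i}(v)$ for the final $v$. The routine returns $\sum_i\hat v_i$, clipped to $[0,2]$.

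**The anchors are roughly correct.** By Assumption 1, fix for each $(f_j,\pi_j)$ a function $g_j^\star\in F_h$ within $\zeta$ of $\mathcal T_h^{\pi_j}f_j$. Over all possible draws, level $i$ has $e^{O(2^ik)}$ label functions. Fact A.3 with $B=2$, followed by Fact A.2, shows that w.h.p., for all draws,
$$\|\hat g_j-g_j^\star\|_n^2\lesssim\zeta^2+2^ik/n.\tag{A.5}$$

**The local search is nearly optimal.** At termination, replacing $g_j$ by $g_j^\star$ changes (A.4) by at least $-(n^{-2}+3c_j^2/n)$. This change equals
$$2c_j\langle v-y,g_j^\star-g_j\rangle_n+c_j^2\big(\|g_j^\star-g_j\|_n^2+2\|g_j^\star-\hat g_j\|_n^2-2\|g_j-\hat g_j\|_n^2\big),$$
and the bracket is at most $4\|g_j^\star-\hat g_j\|_n^2$. Put $v^\star=\sum_jc_jg_j^\star$. Summing over $j$ and using convexity of the square,
$$\|v-y\|_n^2-\|v^\star-y\|_n^2\le-2\langle v-y,v^\star-v\rangle_n\le4\sum_jc_j^2\|g_j^\star-\hat g_j\|_n^2+O(1/n).$$
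The factor $2^i$ in (A.5) cancels against $\sum_jc_j^2$. Clipping $v$ does not increase its loss, because $|y|\le\tau_i$. Hence
$$\|\hat v_i-y\|_n^2\le\|v^\star-y\|_n^2+O(\zeta^2+k/n).\tag{A.6}$$

**Generalization.** Let $\bar x=\mathbb E[x\mid z]$ and $\bar y=\mathbb E[y\mid z]$. By (A.1), for every $z$, the expectation of $|\bar x(z)-\bar y(z)|$ over the draws is at most $N^{-2}$.

Put $v^\sharp=v^\star-\bar x+\bar y$. Then $|v^\sharp-\bar y|\le2\zeta$ and $|v^\sharp|\le\tau_i+2\zeta$. Replacing $v^\star$ by $v^\sharp$ in (A.6) adds a term of expectation $O(N^{-2})$.

Apply Fact A.3 with $B=\tau_i+2\zeta$ to all possible level-$i$ labels $y$. As predictors, take all clipped combinations $\sum_jc_jg_j$ and all possible $v^\sharp$. These sets have size $e^{O(2^ik)}$. Since $2^ik\le n$, the error term of Fact A.3 is of order
$$(\tau_i+2\zeta)^2\,2^ik/n\lesssim\Lambda k/n+\zeta^2.$$
Using that fact for both $\hat v_i$ and $v^\sharp$ in (A.6), and then replacing $\bar y$ by $\bar x=\bar x_i$, gives
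$$\mathbb E\|\hat v_i-\bar x_i\|_{\mu_h}^2\lesssim\Lambda k/n+\zeta^2.$$

Finally, $\sum_i\bar x_i=\mathcal T_hp^{(I)}$, and (A.1) gives $\mathbb E\|\mathcal T_hp^{(I)}-\mathcal T_hp\|_{\mu_h}^2\lesssim\Lambda k/n$. Minkowski's inequality over the $O(\Lambda)$ levels proves the bound. The last clipping does no harm because $\mathcal T_hp\in[0,2]$. None of the events required of the fold depends on $p$. ∎

### A.5 Proof of Proposition 3

By Fact A.2, w.h.p. the pool satisfies
$$\mathbb E_u|f[u]-f'[u]|_2^2\le2\|f-f'\|_P^2+O(Ak/n)\quad\text{for all }f,f'\in F_h.\tag{A.7}$$
We first show that $R$ makes a minimum insensitive to the noise of a fresh batch.

**Lemma A.6.** Fix a pool satisfying (A.7), weights $w$, and a finite convex function $\mathcal E$ on $\mathbb R^{F_h}$. Let $\ell=\ell_h^w$, let $\hat\ell$ be its empirical version on a fresh batch $u_1,\dots,u_b$, and put $\xi=\hat\ell-\ell$. With minima taken over $\Delta(F_h)$,
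$$\mathbb E\min(\mathcal E+R+2\xi)\ge\min(\mathcal E+R)-O\big(C\sqrt A\,k/b\big).$$

*Proof.* The optimality condition at a minimizer of $\mathcal E+R$ gives an affine $\lambda\le\mathcal E$ with $\min(\lambda+R)=\min(\mathcal E+R)$. Put $o=-\lambda-R$. It suffices to show
$$\mathbb E\max(o-2\xi)\le\max o+O(C\sqrt A\,k/b).$$

Symmetrize with an independent copy of the batch and random signs $\sigma_i$, splitting $o$ equally between the two copies. Then replace the signs by standard Gaussians $\nu_i$, using Jensen's inequality. This gives
$$\mathbb E\max(o-2\xi)\le\mathbb E\max_p\Big[o(p)+\frac4b\sum_i\sigma_i\ell(p;u_i)\Big]\le\mathbb E\max_p\Big[o(p)+\frac{4\sqrt{\pi/2}}b\sum_i\nu_i\ell(p;u_i)\Big].$$
Let $\Gamma'(p)=\frac{8C}b\sum_i\langle\gamma_i',p[u_i]\rangle$, with new standard Gaussian vectors $\gamma_i'$. The loss is $\sqrt2C$-Lipschitz, so Fact A.1 bounds the last expectation by $\mathbb E\max(o+\Gamma')$. Since $\Gamma'$ is linear in $p$, (A.3) shows that this equals
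$$\mathbb E\max_{f\in F_h}\big[-\lambda(f)-\Gamma(f)+\Gamma'(f)\big].\tag{A.8}$$

Condition on the batch. By Fact A.2 and (A.7), w.h.p.
$$\frac1b\sum_i|f[u_i]-f'[u_i]|_2^2\le4\|f-f'\|_P^2+O(Ak/b)\quad\text{for all }f,f'.$$
In that case, the increment of $\Gamma'-\Gamma$ between $f$ and $f'$ has variance at most
$$(1+\theta)^2\frac{C^2}k\|f-f'\|_P^2+2v^2,\qquad\text{where }\theta=\frac{128k}b,\quad v\lesssim\frac{C\sqrt{Ak}}b.$$
For $f\ne f'$, this is the increment variance of $-(1+\theta)\Gamma(f)+v\nu_f$, where the $\nu_f$ are independent standard Gaussians. By Fact A.1, (A.2) and (A.3), the conditional value of (A.8) is at most
$$\mathbb E\max_f[-\lambda(f)-\Gamma(f)]+2\theta C\sqrt A+v\sqrt{2k}=\max o+O(C\sqrt A\,k/b).$$
For the remaining batches, it is at most $\max o+\mathbb E\max_f\Gamma'(f)\le\max o+O(C\sqrt A)$. These batches have probability at most $1/n$. ∎

We now prove the proposition. Let $m_t=\min\Theta_t$ and $\delta_t=\Theta_t(p_t)-m_t\ge0$. By Section A.2, we can ensure $\mathbb E\delta_t\le1/n$.

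**Empirical regret.** Evaluating $\Theta_{t-1}$ at the midpoint of $p_t$ and $p_{t-1}$ gives
$$\Theta_{t-1}(p_t)+\Theta_{t-1}(p_{t-1})\ge2m_{t-1}+4\eta\|p_t-p_{t-1}\|_P^2.$$
Since $\Theta_t=\Theta_{t-1}+\hat\ell_t$, this yields
$$m_t-m_{t-1}\ge\hat\ell_t(p_t)+4\eta\|p_t-p_{t-1}\|_P^2-\delta_t-\delta_{t-1}.$$
By (A.2), $m_0\ge-2C\sqrt A$, and $m_T\le\sum_t\hat\ell_t(p)+8\eta(A+1)$ for every $p$. Therefore
$$\sum_{t=1}^T\big[\hat\ell_t(p_t)+4\eta\|p_t-p_{t-1}\|_P^2\big]\le\min_p\sum_{t=1}^T\hat\ell_t(p)+O(C\sqrt A)+2\sum_{t=0}^T\delta_t.\tag{A.9}$$

**Passing to the population.** Lemma A.4, applied to the concatenated batches, gives w.h.p.
$$\frac1T\sum_t\hat\ell_t(p)\le\frac1T\sum_t\ell_t(p)+O(C\epsilon)\quad\text{for all }p.$$
Applied to the pool, with $F'=F_h-F_h$ and $\phi(u,p)=|p[u]|_\infty^2$, it gives w.h.p.
$$D(p,q)\le\|p-q\|_P^2+O(\epsilon)\quad\text{for all }p,q.$$

It remains to bound $\xi_t(p_t)$ from below, where $\xi_t=\hat\ell_t-\ell_t$. Let $W=\Theta_{t-1}+\ell_t$, and let $p_t^\circ$ minimize $W$. Both are determined before batch $t$ is opened. Define
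$$Z_t=(W+2\xi_t)(p_t^\circ)-\min(W+2\xi_t)\ge0.$$
The variable $\xi_t(p_t^\circ)$ has conditional mean zero. So, for a pool satisfying (A.7), Lemma A.6 gives $\mathbb EZ_t\lesssim C\sqrt A\,k/b$. Since $W+\xi_t=\Theta_t$, we have
$$(W+2\xi_t)(p_t)\ge(W+2\xi_t)(p_t^\circ)-Z_t,\qquad(W+\xi_t)(p_t)\le(W+\xi_t)(p_t^\circ)+\delta_t.$$
Subtracting,
$$\xi_t(p_t)\ge\xi_t(p_t^\circ)-Z_t-\delta_t.$$
The variables $\xi_t(p_t^\circ)$ are martingale differences with variance $O(C^2/b)$. Their average therefore has expected absolute value $O(C/\sqrt n)$.

Substitute these bounds into (A.9) and divide by $T$. Both $1/T$ and $k/b$ are $O(\sqrt{k/n})$, so the total error is bounded by a nonnegative variable of expectation $O(C\sqrt A\,\epsilon)$. If one of the w.h.p. events fails, the claimed inequality still holds with $Y=O(C)$. This adds $O(C/n)$ to $\mathbb EY$. ∎

### A.6 Proof of Lemma 4

Each $w_{t,h}$ is an explicit expression in polynomially many oracle outputs, and it is determined before batch $t$ is opened. So Propositions 2 and 3 apply, and the algorithm is oracle-efficient.

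**Regret of the weights.** Fix $h$ and $z$, and drop them from the notation. Let $S_t=\sum_{\tau=1}^tg_\tau$ and
$$\psi(S)=\max_{v\in[0,C]}\big(vS-v^2/(2\eta)\big).$$
The function $\psi$ is convex and $\eta$-smooth, with $\psi(0)=0$ and $w_t=\psi'(S_{t-1}+g_{t-1})$. By smoothness and then convexity,
$$\psi(S_t)\le\psi(S_{t-1}+g_{t-1})+w_t(g_t-g_{t-1})+\tfrac\eta2(g_t-g_{t-1})^2\le\psi(S_{t-1})+w_tg_t+\tfrac\eta2(g_t-g_{t-1})^2.$$
Hence, for all $v\in[0,C]$,
$$\sum_{t=1}^T(v-w_t)g_t\le\frac{v^2}{2\eta}+\frac\eta2\sum_{t=1}^T(g_t-g_{t-1})^2.\tag{A.10}$$

**Combining the two players.** Let $e_{t,h}=\|g_{t,h}-(\mathcal T_hp_{t,h+1}-p_{t,h})\|_{\mu_h}$. These errors are bounded by a constant, so Proposition 2 gives $\mathbb Ee_{t,h}^2\lesssim(\epsilon+\Lambda\zeta)^2$. Write $D_{t,h}=D(p_{t,h},p_{t-1,h})$ and $D_{t,H+1}=0$. By Jensen's inequality,
$$\|g_{t,h}-g_{t-1,h}\|_{\mu_h}^2\le4\big(D_{t,h+1}+D_{t,h}+e_{t,h}^2+e_{t-1,h}^2\big).$$
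Take $v=w_h^\pi(z)$ in (A.10), integrate over $\mu_h$, and sum over $h$. Since $\|w_h^\pi\|_{\mu_h}^2\le C$,
$$\frac1T\sum_t\big[\mathcal L(p_t,w^\pi)-\mathcal L(p_t,w_t)\big]\le\frac{4\eta}T\sum_{t,h}D_{t,h}+Y_0,$$
where
$$Y_0=\frac{HC}{2\eta T}+\frac1T\sum_{t,h}\big[Ce_{t,h}+2\eta(e_{t,h}^2+e_{t-1,h}^2)\big].$$
Next, sum Proposition 3 over $h$, with error variables $Y_h$. By (3.1), and because $\mathcal L$ is affine in $w$,
$$\frac1T\sum_t\mathcal L(p_t,w_t)+\frac{4\eta}T\sum_{t,h}D_{t,h}\le\Psi(\bar w)+\sum_{h=1}^HY_h.$$
When we add the two inequalities, the terms $D_{t,h}$ cancel. By Lemma 1(a), $\mathcal L(p_t,w^\pi)\ge J(\pi)-2U_C(\pi)$ for every $t$. The claim follows with $Y=\sum_{h=0}^HY_h$. ∎

### A.7 Proof of Theorem 5

For each power of two $C\le2N$, run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times, on disjoint triples of folds. Different values of $C$ may share folds.

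On one further fold, minimize the empirical version of (3.1) for each returned $\bar w$, and call the value $\widehat\Psi(\bar w)$. By Lemmas A.4 and A.5, w.h.p. $|\widehat\Psi(\bar w)-\Psi(\bar w)|\lesssim HC\epsilon$ for every run. Select the run with the largest score
$$\widehat\Psi(\bar w)-c_0HC(\Lambda\epsilon+\zeta),$$
and apply Lemma 1(b) to its weights. This uses $O(\Lambda)$ folds in total. For a large enough absolute constant $c_0$, with probability at least $1-\delta/2$, all the estimates are accurate and $J(\hat\pi)$ is at least the largest score.

Fix a policy $\pi$ and a grid value $C$. By Lemma 4 and Markov's inequality, each run with this $C$ has $Y\le2\,\mathbb EY$ with probability at least $1/2$. So with probability at least $1-\delta/2$, some run does. Comparing with the score of that run gives
$$J(\hat\pi)\ge J(\pi)-2U_C(\pi)-O\big(HC((\sqrt A+\Lambda)\epsilon+\Lambda\zeta)\big).$$
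Since $n=\Theta(N/\Lambda)$, we have $(\sqrt A+\Lambda)\epsilon\lesssim\Lambda^3\sqrt{Ak/N}$.

The right-hand side of this lower bound is deterministic. We may therefore choose $(\pi,C)$ in advance to maximize it up to $1/N$, which makes the bound hold for all policies and grid values at once. Any other $C\le N$ can be rounded up to the grid, which at most doubles $C$ and does not increase $U_C(\pi)$. For $C>N$ the bound is trivial. ∎
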